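# A SHORT CONVERGENCE PROOF FOR PSEUDO-TRANSIENT CONTINUATION WITH ALGEBRAIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-transient continuation finds a steady state by taking linearly implicit time steps that lengthen as the residual falls. A theorem of Coffey, Kelley, and Keyes gives its global convergence and terminal rate for semi-explicit differential-algebraic equations of index 1. We give a short, self-contained proof. One linear inequality, in a norm that does not depend on the time step, controls the error both along the transient and near the steady state. No index reduction is needed, and no convergence theorem for Euler's or Newton's method is invoked. As in the original theorem, we assume a trajectory that tends to the steady state, uniformly invertible step matrices near that trajectory, a resolvent bound near its limit, and a small first step. A Lipschitz continuous Jacobian suffices, and the lower bound on the time steps, originally a hypothesis, becomes a conclusion.

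**Key words.** pseudo-transient continuation, differential-algebraic equations, global convergence, switched evolution relaxation, quotient norm

**AMS subject classifications.** 65H10, 65L20, 65L80

## 1. Introduction

Pseudo-transient continuation (Ψtc) solves a nonlinear system $F(x)=0$ when the root of interest is the one selected by an evolution equation. Its early steps are short and follow the evolution. Its late steps are long and resemble Newton steps. A convergence proof must cover both regimes and the passage between them. The purpose of this paper is to do so with a single estimate.

### 1.1. ODE Dynamics

For the problem
$$Dx'=-F(x),\qquad x(0)=x_0\in\mathbb R^N, \tag{1.1}$$
the Ψtc iteration is
$$x_{n+1}=x_n-\big(\delta_n^{-1}D+F'(x_n)\big)^{-1}F(x_n). \tag{1.2}$$
The time steps come from the switched evolution relaxation (SER) rule [9], in the form
$$\delta_n=\phi\left(\delta_{n-1}\frac{\|F(x_{n-1})\|}{\|F(x_n)\|}\right),\qquad
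\phi(\xi)=\begin{cases}\xi,&\xi\le\xi_t,\\ \delta_{\max},&\xi>\xi_t.\end{cases} \tag{1.3}$$
The parameters satisfy either $0<\xi_t=\delta_{\max}\le\infty$ or $0<\xi_t<\delta_{\max}=\infty$. We set $\infty^{-1}=0$, so an infinite step is a Newton step. If $F(x_n)=0$, the ratio in (1.3) is read as $\infty$, and the iterates no longer move.

When $D$ is nonsingular, (1.1) is an ordinary differential equation. Kelley and Keyes [7] analyzed this case by dividing the iteration into an initial, an intermediate, and a terminal phase. Deuflhard [3] studied the reduction of the residual instead. In the version of his analysis given by Amrein and Wihler [1, §2.2], which assumes a coercive, Lipschitz continuous Jacobian, a small enough residual is reduced by a step of any length.

### 1.2. DAE Dynamics

Now let
$$x=\begin{bmatrix}u\\ v\end{bmatrix},\qquad F=\begin{bmatrix}f\\ g\end{bmatrix},\qquad D=\begin{pmatrix}V&0\\0&0\end{pmatrix}, \tag{1.4}$$
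with $V$ nonsingular. Then (1.1) is a differential-algebraic equation (DAE), of index 1 where $g_v$ is nonsingular. The main theorem of Coffey, Kelley, and Keyes [2, Theorem 2.2] concerns a solution that tends to $x^*$, under smoothness and stability hypotheses recalled in §2. It states that if $\delta_0$ is small and $\inf_n\delta_n>0$, then $x_n\to x^*$ and, for large $n$,
$$\|x_{n+1}-x^*\|\le C_T\|x_n-x^*\|\big(\delta_{\max}^{-1}+\|x_n-x^*\|\big). \tag{1.5}$$
Later work extends the theory to nonsmooth equations [5] and to projected dynamics [8]. We know of no later simplification of the proof, and our detailed comparison is with [2] only.

The argument in [2] differentiates the constraint to obtain an ODE, compares a Ψtc step block by block with an explicit Euler step for that ODE, and appeals to the convergence of Euler's method. A separate argument, based on Newton theory, applies near $x^*$. Two points need further work on that route:

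- The comparison with Euler's method is made where $g=0$, but the iterates leave that set.
- The local radius is chosen in terms of a lower bound on the steps, which is at most $\delta_0$, while $\delta_0$ is chosen in terms of the local radius.

Both points have the same cause. For a DAE the inverse in (1.2) does not tend to zero with the time step. It does tend to zero modulo $\ker D$, however. We build this fact into a norm and prove one inequality, Lemma 2.1. Applied to $x_n-x^*$, it gives a contraction on a neighborhood that is independent of the steps. Applied to $x_n-x(t_n)$, it shows that the iterates reach that neighborhood. The auxiliary ODE, the second numerical method, the block computation, and the second derivatives of $F$ all drop out, and neither of the two points arises.

Several ingredients are borrowed. The division into local and global arguments is from [2, 7], and our error identity (2.4) is [2, (2.6)] with a moving reference point. Treating differential and algebraic errors differently is standard in the finite-time analysis of one-step methods, where it leads to coupled recursions; see Deuflhard, Hairer, and Zugck [4] and Hairer and Wanner [6, Chapter VI]. Changing the norm to exhibit a contraction is classical [10]. What we add is a norm that retains the stability hypothesis of [2] with no loss of constant and serves for every step in $(0,\infty]$.

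The proof is in §2. Section 3 contains examples, which the proof does not use.

## 2. Ψtc for Differential-Algebraic Equations

Let $\|\cdot\|$ denote any norm on $\mathbb R^N$ and the matrix norm it induces. Let $D$ be as in (1.4), and let $B(\epsilon)$ be the open ball of radius $\epsilon$ about $x^*$.

**Assumption 2.1.** *There are positive constants $M_I$, $\beta$, and $\epsilon_L\le\epsilon_G$ for which the following hold.*

1. *Problem (1.1) has a $C^1$ solution on $[0,\infty)$ with $x(t)\to x^*$. On the compact set $\Gamma=\{x(t):t\ge0\}\cup\{x^*\}$, the function $F$ vanishes exactly at $x^*$.*
2. *$F'$ exists and is Lipschitz continuous on $S=\{z:\operatorname{dist}(z,\Gamma)\le\epsilon_G\}$.*
3. *For $z\in S$ and $\delta>0$, the matrix $\delta^{-1}D+F'(z)$ has an inverse of norm at most $M_I$.*
4. *For $z\in B(\epsilon_L)$ and $\delta>0$, $\ \|(D+\delta F'(z))^{-1}D\|\le 1/(1+\beta\delta)$.*

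These conditions follow from the hypotheses of [2]. Parts 3 and 4 are Assumptions 2.2(2a,c) and 2.3 there. Assumption 2.1 there requires $F$ to be twice Lipschitz continuously differentiable, which gives part 2. It also supplies a solution tending to $x^*$ along which $g_v$ is nonsingular, so the solution is $C^1$ by the implicit function theorem.

For the rest of part 1, continuity gives $g(x^*)=0$, and the limit $-V^{-1}f(x^*)$ of $u'(t)$ vanishes because $u(t)$ converges. Finally, Assumption 2.2(1) of [2] requires the solution starting at any point near $\Gamma$ to tend to $x^*$. The solution starting at a zero of $F$ is constant, so $\Gamma$ contains no other zero.

Assumption 2.2(2b) of [2] also asks that $\|\delta^{-1}D+F'(z)\|$ be bounded for all $\delta>0$. Taken literally this is impossible when $D\neq0$, and we make no use of it.

### 2.1. A Single Step

For $z\in S$ and $0<\delta\le\infty$ write
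$$J=F'(z),\qquad K=(\delta^{-1}D+J)^{-1},\qquad R=\delta^{-1}KD=I-KJ,\qquad \theta=\frac{\beta\delta}{1+\beta\delta}.$$
Part 4 of Assumption 2.1 says that $\|R\|\le1-\theta$ on $B(\epsilon_L)$. Parts 3 and 4 remain true for $\delta=\infty$, where $R=0$ and $\theta=1$: let $\delta\to\infty$ in $\|w\|\le M_I\|(\delta^{-1}D+J)w\|$.

We measure vectors modulo $\ker D$ by the seminorm
$$|e|=\min\{\|w\|:Dw=De\}.$$
It is at most $\|e\|$ and at most a constant times $\|De\|$. Since $K$ is bounded and $DK=\delta(I-JK)$ for finite $\delta$, the quantity $|Kw|$ is at most a constant times $\min\{1,\delta\}\|w\|$. Also $\min\{1,\delta\}\le(1+\beta^{-1})\theta$. Hence there is $A\ge1$, independent of $z$ and $\delta$, such that
$$\|J\|,\ \|K\|,\ \|R\|\le A,\qquad |Kw|\le A\theta\|w\|\quad\text{for all }w. \tag{2.1}$$
Take $A$ large enough to be a Lipschitz constant for $F'$ on $S$ as well. Our norm is
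$$\|e\|_*=\max\left\{|e|,\ \frac{\|e\|}{4A}\right\},\qquad\text{so that}\qquad \|e\|_*\le\|e\|\le4A\|e\|_*. \tag{2.2}$$

**Lemma 2.1.** *Let Assumption 2.1 hold and let $0<\delta\le\infty$. If $\|e\|_*\le\rho$ and $\|r\|\le\rho/(2A)$, then*
$$\|Re+Kr\|_*\le\begin{cases}(1+2A^2\theta)\rho,& z\in S,\\ (1-\theta/2)\rho,& z\in B(\epsilon_L).\end{cases} \tag{2.3}$$

*Proof.* Since $Re$ depends only on $De$, we have $Re=Rw$ for some $w$ with $\|w\|=|e|\le\rho$. Thus $\|Rw+Kr\|/(4A)\le\rho/2$, which is within both bounds. For the seminorm, (2.1) gives
$$|Kr|\le\theta\rho/2,\qquad |Rw|=|w-KJw|\le(1+A^2\theta)\rho.$$
If $z\in B(\epsilon_L)$, then also $|Rw|\le\|Rw\|\le(1-\theta)\rho$. Adding gives (2.3). $\square$

The error of Ψtc has the form treated in the lemma. Let $y\in\Gamma$ satisfy $\|z-y\|\le\epsilon_G$, let $y_+$ be any point, and put
$$e=z-y,\qquad \tau=F(y)+(\delta^{-1}D+J)(y_+-y),\qquad r=\big[Je-F(z)+F(y)\big]-\tau.$$
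Then the step $z_+=z-KF(z)$ satisfies
$$z_+-y_+=Re+Kr,\qquad \|r\|\le A\|e\|^2+\|\tau\|. \tag{2.4}$$
The identity follows by substituting $R=I-KJ$. The bound is Taylor's theorem on the segment from $y$ to $z$, which lies in $S$.

### 2.2. Local Convergence

Define the open set
$$U=\{z:\|z-x^*\|_*<\epsilon\},\qquad \epsilon=\min\left\{\frac{\epsilon_L}{4A},\frac1{32A^4}\right\}.$$
It is contained in $B(\epsilon_L)$ and does not depend on the time steps.

**Theorem 2.2.** *Let Assumption 2.1 hold, and suppose that the iteration (1.2)–(1.3) reaches a point $x_m\in U$. Then all later iterates are defined, $\inf_n\delta_n>0$, $x_n\to x^*$, and (1.5) holds for some $C_T$ and all large $n$. If $\xi_t<\infty$, one can take $C_T=\max\{8A^3/\beta,A^2\}$.*

*Proof.* Let $e_n=x_n-x^*$. Use (2.4) with $z=x_n$ and $y=y_+=x^*$, so that $\tau=0$. If $x_n\in U$ and $\rho=\|e_n\|_*$, then $\|r\|\le16A^3\rho^2\le\rho/(2A)$. Writing $\theta_n$ for the value of $\theta$ at $\delta_n$, we get from Lemma 2.1
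$$\|e_{n+1}\|_*\le(1-\theta_n/2)\|e_n\|_*. \tag{2.5}$$
So the iterates stay in $U$, and $\|e_n\|_*$ is nonincreasing for $n\ge m$.

For $z=x^*+e\in U$ we have $\|F(z)\|\le A\|e\|$ and
$$\|e\|\le A\|Je\|\le A\|F(z)\|+A^2\|e\|^2\le A\|F(z)\|+\tfrac12\|e\|.$$
Therefore
$$\|F(x_n)\|\le4A^2\|e_n\|_*\le4A^2\|e_k\|_*\le8A^3\|F(x_k)\|,\qquad m\le k\le n.$$
We may assume that none of these residuals vanishes, since otherwise the iterates are eventually equal to $x^*$.

Given $n\ge m$, let $k$ be the last index in $[m,n]$ with $\delta_k=\delta_{\max}$, or let $k=m$ if there is none. At the indices in $(k,n]$ the function $\phi$ acts as the identity, so
$$\delta_n=\delta_k\frac{\|F(x_k)\|}{\|F(x_n)\|}\ge\frac{\delta_k}{8A^3},\qquad \delta_k\in\{\delta_m,\delta_{\max}\}. \tag{2.6}$$
Hence $\inf_n\delta_n>0$, and (2.5) gives $x_n\to x^*$.

For the rate, (2.4) yields
$$\|e_{n+1}\|\le\big(\beta^{-1}\delta_n^{-1}+A^2\|e_n\|\big)\|e_n\|.$$
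If some step of index at least $m$ equals $\delta_{\max}$, then (2.6) gives $\delta_n^{-1}\le8A^3\delta_{\max}^{-1}$ from that index on. This proves (1.5) with the stated constant. Otherwise $k=m$ for every $n$, and (2.6) gives $\delta_n^{-1}=O(\|e_n\|)$, which again proves (1.5). In this last case $\delta_n\to\infty$ while $\delta_n\le\xi_t$ for $n>m$, so it occurs only when $\xi_t=\infty$. $\square$

### 2.3. Global Convergence

The following result contains [2, Theorem 2.2].

**Theorem 2.3.** *Let Assumption 2.1 hold. For every sufficiently small $\delta_0>0$, the iteration (1.2)–(1.3) is well defined, $\inf_n\delta_n>0$, $x_n\to x^*$, and (1.5) holds for some $C_T$ and all large $n$. If $\xi_t<\infty$, then $C_T$ can be chosen independently of $\delta_0$.*

*Proof.* By Theorem 2.2 it is enough to reach $U$, so assume $x_0\notin U$. Let $T$ be the first time at which $\|x(T)-x^*\|_*=\epsilon/2$. Then $F$ has no zero on the compact arc $x([0,T])$. Hence there is $\mu>0$ such that $\mu\le\|F\|\le1/\mu$ on a neighborhood $W\subset S$ of that arc.

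Put
$$t_n=\sum_{j<n}\delta_j,\qquad d_n=x_n-x(t_n),\qquad \rho_n=\sqrt{\delta_0}\,\exp(\lambda t_n),\qquad\lambda=2A^2\beta.$$
We claim that $\|d_n\|_*\le\rho_n$ up to and including the first index with $t_n>T$. Below, the implied constants are independent of $n$ and $\delta_0$, and the smallness conditions on $\delta_0$ are independent of $n$.

The claim holds at $n=0$ because $d_0=0$. Suppose that it holds through $n$ and that $t_n\le T$. Then
$$\|d_j\|\le4A\exp(\lambda T)\sqrt{\delta_0},\qquad j\le n.$$
For small $\delta_0$ this bound is at most $\epsilon_G$ and puts $x_0,\dots,x_n$ in $W$. The numbers $\delta_0\|F(x_0)\|/\|F(x_j)\|$, $j\le n$, then lie in $[\mu^2\delta_0,\mu^{-2}\delta_0]$. If $\mu^{-2}\delta_0\le\min\{1,\xi_t\}$, they are fixed by $\phi$, so they are the steps $\delta_j$. In particular,
$$\mu^2\delta_0\le\delta_n\le\mu^{-2}\delta_0. \tag{2.7}$$

Now use (2.4) with $z=x_n$, $y=x(t_n)$, and $y_+=x(t_{n+1})$. By (1.1),
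$$\tau=\frac1{\delta_n}\int_{t_n}^{t_{n+1}}\big[F(x(t_n))-F(x(t))\big]\,dt+J(y_+-y)=O(\delta_n),$$
because $x(t)$ and $F(x(t))$ are $C^1$ on $[0,T+1]$. Thus $\|r\|=O(\delta_0)$, which for small $\delta_0$ is at most $\sqrt{\delta_0}/(2A)\le\rho_n/(2A)$. Since $\theta_n\le\beta\delta_n$, Lemma 2.1 gives
$$\|d_{n+1}\|_*\le(1+\lambda\delta_n)\rho_n\le\rho_{n+1}.$$
This proves the claim.

By (2.7) there is a first index $m$ with $t_m>T$, and $t_m-T=O(\delta_0)$. Therefore $x_m=x(T)+O(\sqrt{\delta_0})$. Since $x(T)$ lies in the open set $U$, so does $x_m$ when $\delta_0$ is small. $\square$

*Remark (state-dependent scaling).* It is noted in [2, §1.2] that $V$ may vary with the solution. Theorem 2.3 covers this if $V(z)$ is nonsingular and Lipschitz continuous on $S$, with $D(z)$ used in Assumption 2.1 and in the step from $z$. The kernel of $D(z)$ is fixed, so §§2.1 and 2.2 are unchanged.

In the last proof, $\tau$ is now $O(\delta_n)$ plus the term $\delta_n^{-1}(D(z)-D(y))(y_+-y)$. The lower block of this term is zero, so it equals $D(z)w$ with $w=O(\|d_n\|)$. Its contribution to $d_{n+1}$ is $-KD(z)w=-\delta_nRw$, whose norm is at most $C\delta_n\rho_n$ with $C$ independent of $\lambda$. Taking $\lambda=2A^2\beta+C$ completes the induction as before.

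## 3. Examples

### 3.1. A Curved Constraint

Take $V=1$, $f=u$, and $g=v-\sin u$, with the maximum norm on $\mathbb R^2$. With $\theta=\delta/(1+\delta)$,
$$K=\begin{pmatrix}\theta&0\\ \theta\cos u&1\end{pmatrix},\qquad R=\frac1{1+\delta}\begin{pmatrix}1&0\\ \cos u&0\end{pmatrix}.$$
Assumption 2.1 holds for every consistent $x_0$, with $x^*=0$, $M_I=2$, and $\beta=1$.

If $0<u_0<\pi$, the first step moves along the tangent to the sine curve, so $g(x_1)>0$. The iterates therefore leave the constraint at once. Moreover $\|K\|\ge1$ for every $\delta$. The seminorm sees only the first row of $K$, and this restores the factor $\theta$ in (2.1).

### 3.2. The Terminal Phase

Two linear ODEs show the limits of what can be said about the final steps. Either can be made a DAE by adjoining the equation $v=0$.

First let $F(x)=x$, $D=1$, $x_0=1$, and $\xi_t=\infty$. Then $x_{n+1}=x_n^2/(x_n+\delta_0)$, so (1.5) requires $C_T\ge1/\delta_0$. The condition $\xi_t<\infty$ in the last sentence of Theorem 2.3 is therefore needed.

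Second, the local result [2, Theorem 2.1] includes the assertion that $\delta_n\to\delta_{\max}$. That assertion is not part of the global theorem, and it can fail under Assumption 2.1, which is why we use (2.6) instead. Identify Euclidean $\mathbb R^2$ with $\mathbb C$ and take
$$D=V=\operatorname{diag}(1,10),\qquad F(u)=V(\alpha u),\qquad \alpha=\eta^2+i\eta,\qquad \xi_t=\delta_{\max}=1,$$
with $\eta>0$ small and $u_0\ne0$. Assumption 2.1 holds with $\beta=\eta^2$ and $M_I=1/\eta$, and $u_{n+1}=u_n/(1+\delta_n\alpha)$.

Suppose that $\delta_n\to1$. Each late step then turns $\alpha u_n$ through an angle between $\eta/2$ and $2\eta$ and multiplies its length by $1-O(\eta^2)$. A quarter turn from near the real axis to near the imaginary axis thus multiplies $\|F(u_n)\|$ by $10+O(\eta)$, and such turns occur infinitely often. But $\delta_n\|F(u_n)\|$ is nonincreasing, because $\phi(\xi)\le\xi$. This contradicts $\delta_n\to1$.

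## 4. Conclusion

Under Assumption 2.1, the global convergence of Ψtc from a small first step reduces to the linear estimate (2.3). In the norm (2.2), the error bound grows by a factor $1+O(\delta_n)$ per step along the transient, and the error contracts for every step length near the steady state. The resulting monotonicity also keeps the SER steps bounded below and gives the terminal rate.
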